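# A Sharp Threshold between Local and Central Accuracy for Correlated Private Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated clients can use shared secrets to correlate their quantizers so that privacy noise cancels at the server. We determine when this changes the order of the error. For every finite input set, number $q$ of message values and privacy budget $\epsilon$, there is a threshold $\delta^*$ with the following property. Under $(\epsilon,\delta)$-differential privacy against the server, the optimal mean squared error of the average of $n$ inputs is $\Theta(1/n)$ if $\delta<\delta^*$ and $O(1/n^2)$ if $\delta>\delta^*$. The threshold is the best $\delta$ of a single-client additive-noise mechanism with $q$ outputs. The converse covers all one-round protocols, with arbitrary correlated keys and arbitrary decoders, and assumes neither collusion nor dropouts. For two-valued inputs, one-bit messages give the local rate for every $\delta<1$, and at $(\epsilon,\delta)=(1,10^{-5})$ the transition lies between 23 and 24 levels. For $m$-dimensional sign vectors under vector-level privacy, it lies at $(\frac12+o(1))\log_2m$ bits per parameter. The threshold is specific to classical keys: entangled clients reach error $O(n^{-2+\gamma})$, for any $\gamma>0$, with classical messages of constant size.

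## 1 Introduction

Federated learning averages the updates of $n$ clients at a server that they may not trust. If the clients randomize independently, the mean squared error (MSE) of the average decays as $1/n$. A trusted server achieves $1/n^2$. Secret correlated randomness closes this gap when messages are real numbers, because clients can add large noise terms that cancel in the sum.

Clients on constrained links must quantize. Salehi et al. (2026) correlate the one-bit quantizers of paired clients. With privacy measured against a server that sees every upload, their mechanism CPQ-$\lambda$ improves on independent quantization by 16.5% at centered inputs. Pairing followed by averaging is only one design, however. Keys could be shared among all clients, and the server could decode by modular arithmetic, an error-correcting code, or any other function. For messages of a given size, when can any use of shared secrets beat the $1/n$ rate?

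This work answers the question for every finite input set, apart from one boundary value of $\delta$. Finite sets, such as sign vectors, votes and one-hot vectors, isolate the cost of privacy. On a continuous interval, rounding alone already costs order $1/n$. The contributions are as follows.

- **A Threshold for All Protocols.** The optimal error jumps from the local rate to the central rate at an exactly characterized threshold. Any protocol that beats the local rate yields a private additive mask with the same number of levels, at an arbitrarily small loss in $\delta$.

- **The Cost of Vector-Level Privacy.** For sign vectors, the central rate takes about $\frac12\log_2m$ bits per parameter, even if coordinates are coded jointly.

- **A Separation from Entanglement.** Constant-size messages give nearly central accuracy if the clients share entanglement. The converse therefore cannot follow merely from the clients' inability to communicate.

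Section 2 discusses earlier work. Section 3 defines the model and presents the threshold results, Section 4 treats entangled clients, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Related Work

**Correlated quantization and correlated noise.** LDP-FL (Sun et al., 2021) quantizes each parameter independently to one bit. Suresh et al. (2022) study correlated quantization without privacy, and Salehi et al. (2024, 2026) correlate private quantizers in pairs. With real-valued messages, correlated noise attains central accuracy under approximate privacy (Sabater et al., 2022; Vithana et al., 2025) and under pure privacy (Pathegama et al., 2026). Our classical upper bounds use this mask-and-cancel idea, with a server key as in Shi et al. (2011). The optimal scalar mask is a truncated Laplace law, familiar from Geng et al. (2020) and Desfontaines et al. (2022).

**Lower bounds for private aggregation.** The local-model bounds of Beimel et al. (2008) and Chan et al. (2012) rely on independent client randomness, as does the shuffle-model bound of Ghazi et al. (2020). The converse of Vithana et al. concerns Gaussian noise with linear decoding. Chen et al. (2022) assume that the server sees only a modular sum. Chou et al. (2026) require exact recovery of a finite-field sum. Lower bounds for private simultaneous messages (Feige et al., 1994; Ball and Randolph, 2022) require the transcript to reveal nothing beyond the output, which differential privacy does not demand.

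**Proof techniques and quantum resources.** Revealing a random set of variables to weaken posterior correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). We combine it with the standard chain-rule fact that a short string says little about most of many variables. Our entangled protocol uses measurement-induced squeezing (Kuzmich et al., 1998), and squeezed states are known to show Bell correlations (Schmied et al., 2016). Quantum resources have been studied for private sensing (Spencer et al., 2026), two-party privacy (Alabi and Khabiboulline, 2026) and private testing (Jung et al., 2026).

**Research gap and positioning.** Each converse above restricts the keys or the decoder, or demands exact recovery or cryptographic secrecy. We remove these restrictions and obtain a condition that is both necessary and sufficient.

## 3 Correlated Quantization under Server Observation

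**Common setup.** Client $i\in[n]$ holds $x_i\in\mathcal X$, where $\mathcal X\subset\mathbb R^m$ is finite and has size $A\ge2$. Throughout, $q\ge2$, $\epsilon>0$ and $0\le\delta<1$. Information is measured in nats. A channel $x\mapsto P_x$ is $(\epsilon,\delta)$-DP if $P_x(\mathcal T)\le e^\epsilon P_{x'}(\mathcal T)+\delta$ for all $x,x'$ and all events $\mathcal T$. We repeatedly use the following immediate consequence.

(R) If every $P_x$ is within total variation $\eta$ of $Q_x$, and $Q$ is $(\epsilon,\delta)$-DP, then $P$ is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP.

**Definition 1 (Correlated Quantization Protocol).** A $q$-level protocol consists of a random setup $(U,F_1,\dots,F_n)$, independent of the inputs, and a decoder $\widehat Y$. Each $F_i:\mathcal X\to[q]$ is a table, and $U$ is the server's side information. Client $i$ sends $B_i=F_i(x_i)$. The error is
$$\mathcal E=\max_{x_1,\dots,x_n}\mathbb E\Big\|\widehat Y(U,B)-\sum_ix_i\Big\|^2 .$$

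The joint law of the setup is arbitrary. Fixing a client's keys and private coins determines its table, so every use of shared randomness is covered. The MSE of the average is $\mathcal E/n^2$.

**Definition 2 (Server-View Privacy).** A protocol is $(\epsilon,\delta)$-private if, for every $i$ and every choice of the other inputs, the channel $x_i\mapsto(U,B_1,\dots,B_n)$ is $(\epsilon,\delta)$-DP. Let $\mathcal E_n^*$ be the infimum of the error over $(\epsilon,\delta)$-private $q$-level protocols.

This includes the server observation models of Salehi et al. (2026), with $U$ empty for hidden pairings and $U$ listing the pairs when they are revealed.

### 3.1 Masked Aggregation

**Definition 3 ($q$-Level Mask).** A $q$-level mask is a random pair $(\mathcal S,Z)$ with $\mathcal S\subset\mathbb R^m$, $|\mathcal S|\le q$ and $\mathcal X+Z\subseteq\mathcal S$. Its channel is $x\mapsto(\mathcal S,x+Z)$. Define
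$$\delta^*=\delta^*(\mathcal X,q,\epsilon)=\inf\{\delta':\text{some $q$-level mask is $(\epsilon,\delta')$-DP}\},$$
with $\delta^*=1$ if $q<A$.

This definition involves a single client and no decoder. Algorithm 1 turns a mask into a protocol.

> **Algorithm 1: Masked aggregation**
>
> **Setup:** Draw independent copies $(\mathcal S_i,Z_i)$ of the mask and an independent $N\sim\mathcal N(0,\sigma^2I_m)$. Give $(\mathcal S_i,Z_i)$ to client $i$. Give $\mathcal S_1,\dots,\mathcal S_n$ and $\sum_iZ_i+N$ to the server.
>
> 1. Client $i$ sends the position of $x_i+Z_i$ in $\mathcal S_i$.
> 2. The server outputs $\sum_i(x_i+Z_i)-(\sum_iZ_i+N)$.

### 3.2 The Threshold

Let $g>0$ be the least nonzero norm of a sum of at most $q$ elements of $\mathcal X-\mathcal X$. If $\mathcal X\subset\mathbb Z^m$, then $g\ge1$.

**Theorem 1 (Local or central accuracy).** Fix $\mathcal X,q,\epsilon,\delta$.

(i) **Central rate.** If $\delta>\delta^*$, then $\mathcal E_n^*=O(1)$, and Algorithm 1 achieves this.

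(ii) **Local rate.** If $\delta<\delta^*$, then $\mathcal E_n^*=\Theta(n)$. For every $n$,
$$\mathcal E_n^*\ \ge\ \frac{g^2\zeta^3}{2A^3q^2\ln q}\,n,\qquad \zeta=\frac{\delta^*-\delta}{2(1+e^\epsilon)}. \tag{1}$$
The bound also holds for the error averaged over independent uniform inputs.

The difficulty is that a general decoder need not assign a numerical value to any individual message. The next proposition constructs such values.

**Proposition 1 (Single-client reduction).** Suppose an $(\epsilon,\delta)$-private $q$-level protocol has average error at most $\mathcal E$ on independent uniform inputs, and let $0<\tau\le\frac12$. There are a random variable $W$, a random table $F:\mathcal X\to[q]$, and maps $G_W:[q]\to\mathbb R^m$ with the following properties. Here $X,X'$ are uniform on $\mathcal X$, and $X$, $X'$, $(W,F)$ are independent.

(a) **Approximate additivity.** Let $\Delta(x,x')=G_W(F(x))-G_W(F(x'))-(x-x')$. Then
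$$\mathbb E\|\Delta(X,X')\|^2\le\frac{4\mathcal E}{\tau n}.$$

(b) **Approximate privacy.** $(W,F(X))$ is a function of a pair $(V,K)$ such that the channel from $X$ to $V$ is $(\epsilon,\delta)$-DP and $I(X;K\mid V)\le\tau\ln q$.

*Proof sketch.* Visit the clients in random order. For each, tell the server its input and the message it would have sent on a second input. The posterior mean of the sum is a martingale of total variance at most $\mathcal E$, so a typical one of the first $\tau n$ steps barely moves it. After such a step, the posterior mean is the true input plus a term symmetric in the two inputs. This gives (a).

Privacy promises nothing about the unsent messages. However, they have entropy at most $\tau n\ln q$, which is spread over at least $n/2$ remaining clients. This gives (b). See Appendix A. ∎

*Proof sketch of Theorem 1.* For (i), a large constant $\sigma$ hides each individual mask in the server's key. For (ii), suppose $\mathcal E/n$ is small. Then $G_W(F(x))$ is close to $x$ plus an offset. A cycle argument corrects $G_W$ so that this relation is exact, producing a $q$-level mask whose privacy parameter is close to $\delta$. See Appendix B. ∎

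The proof of (i) conditions on all other clients' masks. When keys are dealt individually, the threshold is therefore the same whether the server colludes with nobody or with all other clients.

**Corollary 1 (Two-valued inputs).** For every $\mathcal X$,
$$\delta^*\ \ge\ \Big(\sum_{z=0}^{q-2}e^{\epsilon\min(z,\,q-2-z)}\Big)^{-1}, \tag{2}$$
with equality if $A=2$. In particular, $\mathcal E_n^*=\Theta(n)$ for one-bit messages and every $\delta<1$. The same holds under pure privacy for every fixed $q$.

*Proof.* Take an $(\epsilon,\delta)$-DP mask and inputs $x\ne x'$. Sort $\mathcal S$ by inner product with $x'-x$, breaking ties lexicographically. The ranks $R,R'\in[q]$ of $x+Z$ and $x'+Z$ satisfy $R<R'$. Hence $u_k=\Pr(R\le k)$ obeys $u_0=0$ and
$$u_k\le e^\epsilon\Pr(R'\le k)+\delta\le e^\epsilon u_{k-1}+\delta .$$
The same recursion holds for $v_k=\Pr(R'\ge q+1-k)$. If $k+l=q-1$, then $R\le k$ or $R'\ge q+1-l$. Therefore
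$$1\le u_k+v_l\le\delta\Big(\sum_{j=0}^{k-1}e^{\epsilon j}+\sum_{j=0}^{l-1}e^{\epsilon j}\Big).$$
Taking $k=\lceil(q-1)/2\rceil$ proves (2).

If $A=2$, identify $\mathcal X$ with $\{0,1\}$. Take $\mathcal S=\{0,\dots,q-1\}$ and $\Pr(Z=z)$ proportional to the $z$th term in (2). The likelihood ratio is at most $e^\epsilon$ except at one endpoint, whose mass is the right side of (2). ∎

**Table 1.** The threshold for two-valued inputs at $\epsilon=1$.

| $q$ | 2 | 3 | 4 | 8 | 16 | 23 | 24 |
|---|---|---|---|---|---|---|---|
| $\delta^*$ | 1 | 0.5 | 0.21 | 0.024 | $4.2\cdot10^{-4}$ | $1.4\cdot10^{-5}$ | $7.7\cdot10^{-6}$ |

Thus, once clients can hold two different values, no one-bit scheme improves on LDP-FL by a factor growing with $n$ at fixed privacy. Likewise, the pure-privacy result of Pathegama et al. (2026) fails for every fixed message alphabet.

### 3.3 Vector-Level Privacy

For sign vectors, the constant in (1) is exponentially small in $m$. The next theorem gives a dimension-free constant and locates the transition. Write $q=2^{\kappa m}$, so that $\kappa$ is the number of bits per parameter.

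**Theorem 2 (Bits per parameter).** Let $\mathcal X=\{0,1\}^m$.

(i) **Converse.** There is an absolute constant $c_0>0$ such that, if $\delta\le1/m$ and $\kappa\le\frac12\log_2\frac{m}{24(\epsilon+3)}$, then for every $n$,
$$\mathcal E_n^*\ \ge\ \frac{c_0}{64^{\kappa}(\kappa+1)^3}\,mn .$$

(ii) **Achievability.** Fix $\epsilon$ and $c\ge1$, and let $\delta=m^{-c}$. For all large $m$, a rate of $\kappa=\frac12\log_2(m\ln m)+O(1)$ gives $\mathcal E_n^*=O(m^2\ln m)$ for every $n$. This is the order of the central Gaussian mechanism.

*Proof sketch.* Randomly rounding $G_W$ produces an integer mask of entropy at most $(\kappa+1)m\ln2$. Such a mask leaks $\Omega(4^{-\kappa}m)$ nats about a uniform input, while the protocol leaks at most $\epsilon+3$. The difference must come from the additivity error in Proposition 1. Part (ii) uses a rounded Gaussian mask. See Appendix C. ∎

For $m=29{,}653$ and $(\epsilon,\delta)=(1,10^{-5})$, the values used by Salehi et al. (2026), part (i) covers up to four bits per parameter. It describes growth with $n$, and its constant is too small to constrain their 50-client setting numerically.

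## 4 Entangled Clients

Proposition 1 uses the message that a client would have sent on another input. Such a message need not exist for a quantum client. In an entanglement-assisted protocol, the setup gives each client a quantum register and gives the server a classical value $U$. Each client makes an input-dependent measurement and sends its outcome in $[q]$. Privacy and error are defined as before.

**Theorem 3 (Nearly central accuracy with entanglement).** Fix $\epsilon,\gamma,c>0$. There is an integer $q$, depending only on $\gamma$ and $c$, such that for all large $n$ some entanglement-assisted $q$-level protocol for inputs in $[-1,1]$ is $(\epsilon,n^{-c})$-private and has error $O(n^\gamma)$.

By Theorem 1 and Corollary 1, every classical protocol with these parameters has error $\Omega(n)$, even on two-valued inputs.

*Proof sketch.* We build a private quantizer whose error has its first $2d$ moments independent of the input. With entanglement, the setup can then measure the total quantization error before the inputs are chosen. The resulting view is close to independent quantization together with a noisy copy of that total. See Appendix D. ∎

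## 5 Conclusion

For a fixed message alphabet, and away from the threshold, classical shared randomness gives either the central rate or only a constant-factor gain over independent quantization. A single-client additive-mask problem decides which case holds. The results concern one-round protocols with information-theoretic privacy. The rate at $\delta=\delta^*$ and the optimal constant below the threshold remain open.

# Appendices

## A Proof of Proposition 1

**Construction.** Draw $X_j,X_j'$ for $j\in[n]$ independently and uniformly, independently of the setup. Put $B_j=F_j(X_j)$, $B_j'=F_j(X_j')$ and $Y=\sum_jX_j$. For $T\subseteq[n]$, let
$$Y_T=\mathbb E\big[Y\mid U,B,(X_j,X_j',B_j')_{j\in T}\big].$$
Let $t=\lceil\tau n\rceil$. Independently of everything else, draw a uniform ordering of the clients and a uniform $s\in\{0,\dots,t-1\}$. Let $T$ consist of the first $s$ clients, and let $i$ be the next one. Define
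$$W=\big(T,i,U,(B_j)_{j\ne i},(X_j,X_j',B_j')_{j\in T}\big),\qquad F=F_i,\quad X=X_i,\quad X'=X_i'.$$
No other client's message depends on $X_i$ or $X_i'$. Hence $(X,X')$ is uniform and independent of $(W,F,Y-X)$.

The variable $Y_T$ is a function of $W$ and $B_i=F(X)$. Write it as $G_W(F(X))$, setting $G_W=0$ on symbols of conditional probability zero.

**(a) Approximate additivity.** For a fixed ordering, the variables $Y_T$ over successive prefixes form a martingale. Its increments are orthogonal, and their mean squares sum to at most $\mathbb E\|Y-Y_\emptyset\|^2$. This is at most $\mathcal E$, because the posterior mean is the best decoder. Averaging over $s$ and the ordering gives
$$\mathbb E\|Y_T-Y_{T\cup\{i\}}\|^2\le\frac{\mathcal E}{t}\le\frac{\mathcal E}{\tau n}. \tag{A.1}$$
For fixed $x,x'\in\mathcal X$, let
$$\mu_{x,x'}=\mathbb E[Y-X\mid W,F(x),F(x')].$$
Then $\mu_{x,x'}=\mu_{x',x}$. By the independence noted above,
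$$Y_{T\cup\{i\}}=\mathbb E[Y\mid W,X,X',F(X),F(X')]=X+\mu_{X,X'}.$$
Put $e(x,x')=G_W(F(x))-x-\mu_{x,x'}$. Inequality (A.1) says that $\mathbb E\|e(X,X')\|^2\le\mathcal E/(\tau n)$. The variable $e(X',X)$ has the same law. Since $\Delta(x,x')=e(x,x')-e(x',x)$, part (a) follows.

**(b) Approximate privacy.** Let
$$K=(B_j')_{j\in T},\qquad V=\big(T,i,U,B,(X_j,X_j')_{j\in T},(X_j)_{j\notin T,\ j<i}\big),$$
where $j<i$ refers to the natural order on $[n]$. The pair $(V,K)$ determines $(W,F(X))$.

Condition on $T$, $i$, and all $X_j,X_j'$ with $j\ne i$. These variables are independent of $X$, and given them $V$ is a function of the server's view. The channel from $X$ to $V$ is therefore a mixture of $(\epsilon,\delta)$-DP channels with input-independent weights, so it is $(\epsilon,\delta)$-DP.

For a fixed set $T$, the chain rule gives
$$\sum_{k\notin T}I\big(X_k;K\mid U,B,(X_j,X_j')_{j\in T},(X_j)_{j\notin T,\ j<k}\big)\le H(K)\le|T|\ln q .$$
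Given $T$, the index $i$ is uniform outside $T$. Also $s\le t-1<\tau n\le n/2$. Hence
$$I(X;K\mid V)\le\mathbb E\Big[\frac{s}{n-s}\Big]\ln q\le\frac2n\cdot\frac{t-1}2\ln q\le\tau\ln q .\qquad∎$$

## B Proof of Theorem 1

**(i) Central rate.** Choose a mask that is $(\epsilon,\delta_0)$-DP with $\delta_0<\delta$. Algorithm 1 has error $m\sigma^2$.

Given the other clients' masks and inputs, the view is a function of $(\mathcal S_i,x_i+Z_i,Z_i+N)$. This triple is within total variation
$$\eta=\mathbb E\min\{1,\|Z\|/\sigma\}$$
of $(\mathcal S_i,x_i+Z_i,N)$, which is $(\epsilon,\delta_0)$-DP. By dominated convergence, $\eta\to0$ as $\sigma\to\infty$. By (R), some $\sigma$ independent of $n$ makes the protocol $(\epsilon,\delta)$-private.

**(ii) Upper bound.** Each client applies the unbiased one-bit $\epsilon$-DP quantizer of LDP-FL to one public, uniformly random coordinate. The server multiplies the reconstruction by $m$. These estimates are independent, bounded and unbiased, so the error is $O(n)$.

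**(ii) Lower bound.** Apply Proposition 1 with $\tau=2\zeta^2/(A\ln q)$. Since $\zeta\le\frac14$, we have $\tau\le\frac12$.

*Step 1: A nearby private channel.* Let $P_x$ be the law of $(W,F(x))$. Define $Q_x$ as follows. Draw $V$ from its law given $X=x$, draw $K$ from its law given $V$ alone, and apply the function in Proposition 1(b). The channel $Q$ is $(\epsilon,\delta)$-DP by post-processing. By data processing,
$$\frac1A\sum_xD_{\rm KL}(P_x\|Q_x)\le I(X;K\mid V)\le\tau\ln q .$$
Pinsker's inequality gives, for every $x$,
$$\mathrm{TV}(P_x,Q_x)\le\sqrt{A\tau(\ln q)/2}=\zeta. \tag{B.1}$$

*Step 2: Exact additivity.* Given $W$, call a table $f$ *consistent* if
$$\|G_W(f(x))-G_W(f(x'))-(x-x')\|<g/q\quad\text{for all }x,x'.$$
Let $p$ be the probability that $F$ is inconsistent. A union bound, Markov's inequality and Proposition 1(a) give
$$p\le\frac{A^2q^2}{g^2}\cdot\frac{4\mathcal E}{\tau n}. \tag{B.2}$$

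Form a directed multigraph on $[q]$. For every consistent $f$ and all $x,x'$, include an edge from $f(x')$ to $f(x)$ labeled $x-x'$. Each edge has a reverse edge with the opposite label.

A simple cycle, possibly of length one or two, has at most $q$ edges. The increments of $G_W$ around it sum to zero, so its labels sum to a vector of norm less than $g$. By the definition of $g$, that vector is zero. Every closed walk decomposes into simple cycles and therefore also has label sum zero.

Summing labels from a root in each component now defines $\Gamma_W:[q]\to\mathbb R^m$ with
$$\Gamma_W(f(x))-\Gamma_W(f(x'))=x-x'\quad\text{for all consistent }f\text{ and all }x,x'. \tag{B.3}$$
We choose $\Gamma_W$ to depend only on the set of consistent tables. There are finitely many such sets, so this choice is measurable.

*Step 3: Extracting a mask.* We claim that $p\ge\zeta$. By (B.3), consistent tables are injective. If $q<A$, then $p=1$ and the claim holds.

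Suppose $q\ge A$. When $F$ is consistent, set
$$\mathcal S=\Gamma_W([q]),\qquad Z=\Gamma_W(F(x))-x,$$
where $Z$ does not depend on $x$ by (B.3). Otherwise set $(\mathcal S,Z)=(\mathcal X,0)$. This is a $q$-level mask.

Except with probability $p$, its output $(\mathcal S,x+Z)$ equals $(\Gamma_W([q]),\Gamma_W(F(x)))$, which is a fixed function of $(W,F(x))$. By (B.1) and (R),
$$\delta^*\le\delta+(1+e^\epsilon)(p+\zeta).$$
The definition of $\zeta$ gives $p\ge\zeta$, as claimed.

Finally, (B.2) yields $\mathcal E\ge\zeta\tau ng^2/(4A^2q^2)$, which is (1). ∎

## C Proof of Theorem 2

**(i) Converse.** Put $\beta=4^{-\kappa}/24$. The hypothesis on $\kappa$ says that $\epsilon+3\le\beta m$. Apply Proposition 1 with $\tau=\beta/(\kappa+1)$, so that $\tau\ln q\le\beta m$.

*Step 1: The reduced channel leaks little.* Let $\nu_x$ be the law of $V$ given $X=x$, and let $\bar\nu$ be the average of these laws. Privacy gives $\nu_x(\mathcal T)\le e^\epsilon\bar\nu(\mathcal T)+\delta$. Applying this to $\mathcal T=\{d\nu_x/d\bar\nu>2e^\epsilon\}$ shows that $\nu_x(\mathcal T)\le2\delta$. Since $d\nu_x/d\bar\nu\le2^m$,
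$$I(X;V)\le\ln(2e^\epsilon)+2\delta m\ln2\le\epsilon+3.$$
Consequently,
$$I(X;W,F(X))\le I(X;V)+I(X;K\mid V)\le2\beta m. \tag{C.1}$$

*Step 2: An integer mask.* Let $\Theta$ be independent and uniform on $[0,1)^m$, and put $W'=(W,\Theta)$. With coordinatewise floors, define
$$R=\lfloor G_W(F(X))+\Theta\rfloor,\qquad Z=\lfloor G_W(F(X'))+\Theta\rfloor-X',\qquad D=R-X-Z.$$
The input $X$ is independent of $(W',Z)$. Given $W'$, the mask $Z$ takes at most $2^mq$ values, so $H(Z\mid W')\le(\kappa+1)m\ln2$.

For real $u,v$, we have $\mathbb E\big|\lfloor u+\Theta_1\rfloor-\lfloor v+\Theta_1\rfloor\big|=|u-v|$. Since $X$ and $X'$ are integer vectors,
$$\mathbb E\|D\|_1=\mathbb E\|\Delta(X,X')\|_1\le\sqrt{4m\mathcal E/(\tau n)}. \tag{C.2}$$

*Step 3: A mask of small entropy leaks.* Let $\pi$ be a law on $\mathbb Z$. Its total variation distance from its shift by one is at least $\max_z\pi(z)\ge e^{-H(\pi)}$. By Pinsker's inequality, adding independent $\pi$-noise to a uniform bit leaves mutual information at least $\frac12e^{-2H(\pi)}$.

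In this step subscripts denote coordinates. Given $X_{<j}$, the vector $X+Z$ determines $Z_{<j}$ and $X_j+Z_j$. The chain rule, independence and Jensen's inequality therefore give
$$I(X;X+Z\mid W')\ge\sum_jI(X_j;X_j+Z_j\mid W',Z_{<j})\ge\frac m2e^{-2H(Z\mid W')/m}\ge3\beta m .$$
On the other hand, $X+Z=R-D$, and $R$ is a function of $(W',F(X))$. By (C.1), the left side is at most $2\beta m+H(D)$. Hence $H(D)\ge\beta m$.

*Step 4: From entropy to error.* Let $\theta=\ln(1+4/\beta)\le5(\kappa+1)$. Gibbs' inequality against the law on $\mathbb Z^m$ proportional to $e^{-\theta\|z\|_1}$ gives
$$H(D)\le\theta\,\mathbb E\|D\|_1+m\ln\Big(1+\frac2{e^\theta-1}\Big)\le\theta\,\mathbb E\|D\|_1+\frac{\beta m}2 .$$
Thus $\mathbb E\|D\|_1\ge\beta m/(2\theta)$. Combining this with (C.2),
$$\mathcal E\ge\frac{\beta^2\tau}{16\theta^2}\,mn\ge\frac{\beta^3}{400(\kappa+1)^3}\,mn ,$$
which proves (i).

**(ii) Achievability.** Let $\sigma=C\sqrt{m\ln m}$ and $\Xi\sim\mathcal N(0,\sigma^2I_m)$. Set $Z=\lfloor\Xi\rfloor$ if $\|\Xi\|\le2\sigma\sqrt m$, and $Z=0$ otherwise. By Gaussian concentration, the second case has probability at most $e^{-m/2}$.

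Let $\mathcal S$ be the set of integer points of norm at most $(2\sigma+2)\sqrt m$. It contains $\mathcal X+Z$. Comparing volumes gives $|\mathcal S|\le(\sqrt{2\pi e}\,(2\sigma+3))^m$, so $\kappa=\log_2\sigma+O(1)$ suffices.

Run Algorithm 1 with this $\sigma$. The error is $m\sigma^2$. Condition on the other clients' masks and inputs. Without truncation of client $i$'s mask, the view is a function of
$$\big(x_i+\lfloor\Xi\rfloor,\ \lfloor\Xi\rfloor+N\big)=\big(\lfloor\Xi+x_i\rfloor,\ \lfloor\Xi+x_i\rfloor+(N-x_i)\big).$$
This is a post-processing of $(\Xi+x_i,N-x_i)$, a Gaussian mechanism of sensitivity $\sqrt{2m}$. It is $(\epsilon,\delta/2)$-DP for a suitable $C=C(\epsilon,c)$. By (R), truncation adds at most $(1+e^\epsilon)e^{-m/2}$, which is below $\delta/2$ for large $m$. ∎

## D Proof of Theorem 3

Let $d=\lceil2(3+c)/\gamma\rceil$, $q=2d+1$ and $\sigma=n^{\gamma/2}$. Implied constants do not depend on $n$ or on the inputs.

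**A moment-matching quantizer.** Let $\ell_1,\dots,\ell_q$ be the Lagrange basis polynomials for the nodes $1,\dots,q$. For $L>0$ and $x\in[-1,1]$, put
$$P_x(b)=\frac1q\sum_{a=1}^q\ell_b(a+x/L),\qquad b\in[q].$$
Then $P_0$ is uniform. By continuity, we can fix $L$ so large that $e^{-\epsilon/4}\le qP_x(b)\le e^{\epsilon/4}$ for all $x$ and $b$. For every polynomial $h$ of degree at most $2d$, interpolation gives
$$\sum_bP_x(b)\,h(Lb-x)=\sum_bP_0(b)\,h(Lb). \tag{D.1}$$
Taking $h=1$ shows that $P_x$ is a probability law. The channel $P$ is $(\epsilon/2,0)$-DP.

**Local unitaries.** On $\mathbb C^q$, let $\Lambda=\operatorname{diag}(L,2L,\dots,qL)$ and $\psi_x=(\sqrt{P_x(b)})_b$. By (D.1), the families $(\Lambda^k\psi_0)_{k=0}^d$ and $((\Lambda-x)^k\psi_x)_{k=0}^d$ have the same Gram matrix. Hence some unitary $R_x$ maps the first family to the second. Taylor's theorem gives, for all real $\varphi$,
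$$\big\|R_xe^{\mathrm i\varphi\Lambda}\psi_0-e^{\mathrm i\varphi(\Lambda-x)}\psi_x\big\|=O(|\varphi|^{d+1}). \tag{D.2}$$

**Protocol.** Let $S=\sum_j\Lambda_j$, where $\Lambda_j$ acts on register $j$. Let $f$ be the square root of the $\mathcal N(0,\sigma^2)$ density.

1. The setup prepares $\psi_0^{\otimes n}$ and applies the measurement with Kraus operators $f(u-S)$, $u\in\mathbb R$. It gives the outcome $U$ to the server and register $j$ to client $j$.
2. Client $j$ applies $R_{x_j}$, measures in the standard basis, and sends the outcome $B_j$.
3. The server outputs $L\sum_jB_j-U$, clipped to $[-n,n]$.

**Comparison with an ideal view.** Write $y=\sum_jx_j$. Consider the following unit vectors in $L^2(\mathbb R;\mathbb C^{q^n})$:
$$\Psi(u)=\Big(\bigotimes_jR_{x_j}\Big)f(u-S)\,\psi_0^{\otimes n},\qquad \Psi^\circ(u)=f(u-S+y)\bigotimes_j\psi_{x_j}.$$
The real view has density $|\Psi(u)_b|^2$. The density $|\Psi^\circ(u)_b|^2$ describes an ideal view, in which the $B_j\sim P_{x_j}$ are independent and
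$$U=L\sum_jB_j-y+\mathcal N(0,\sigma^2).$$

The unitary Fourier transforms in $u$ of $\Psi$ and $\Psi^\circ$ are
$$\hat f(\varphi)\bigotimes_jR_{x_j}e^{\mathrm i\varphi\Lambda}\psi_0\qquad\text{and}\qquad\hat f(\varphi)\bigotimes_je^{\mathrm i\varphi(\Lambda-x_j)}\psi_{x_j}.$$
Here $|\hat f|^2$ is the $\mathcal N(0,1/(4\sigma^2))$ density. Replacing one tensor factor at a time and using (D.2), the two products differ in norm by $O(n|\varphi|^{d+1})$. By Plancherel's theorem,
$$\|\Psi-\Psi^\circ\|\le\eta,\qquad\eta=O(n\sigma^{-d-1})=O(n^{-2-c}).$$
By Cauchy–Schwarz, the real and ideal views are within total variation $\eta$.

**Privacy and error.** The ideal view is a function of the independent $(\epsilon/2,0)$-DP messages and a Gaussian release of $y$, which has sensitivity 2. It is therefore $(\epsilon,e^{-\Omega(\sigma^2)})$-DP in each input. By (R), the real protocol is $(\epsilon,n^{-c})$-private for large $n$.

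The ideal error is at most $\sigma^2$, and the clipped squared error never exceeds $4n^2$. The real error is therefore at most $\sigma^2+4n^2\eta=O(n^\gamma)$. ∎
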